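# SMOOTH EXTREME COPULAS AND THE ROOT-$n$ RATE UNDER PARAMETRIC MARGINS

Claude

*Autonomous unpublished manuscript*

**Abstract :** Fermanian, Radulović and Wegkamp (2002) estimate a bivariate copula with continuous partial derivatives at the rate $n^{-1/2}$, whether the margins are unknown or parametric. We show that for regular parametric margins this rate is not always the best one.

A single confidence band, valid for all copulas and all parameter values, has width $o_P(n^{-1/2})$ at a Baire-typical copula with continuous partial derivatives. Under a condition on the scores that normal margins satisfy, the same holds among the copulas whose partial derivatives are Hölder of every order below one. No valid band achieves this when they are Lipschitz. For given margins we also construct a continuously differentiable copula, and a valid band tailored to it, whose width there is $O_P((\log n)^7/n)$. Width $o_P(1/n)$ is never possible. Our examples are extreme points of the set of copulas, and are therefore singular.

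**Résumé :** Pour des marges paramétriques régulières, une même bande de confiance, valide pour toute copule, est de largeur $o_P(n^{-1/2})$ en une copule continûment différentiable générique au sens de Baire. Sous une condition sur les scores, ce résultat subsiste pour des dérivées partielles höldériennes de tout ordre inférieur à un, mais pas lipschitziennes. Une bande adaptée à un exemple particulier atteint la borne inférieure $1/n$, à un facteur logarithmique près.

## 1. Introduction

A bivariate distribution function $H$ with continuous margins $F$ and $G$ determines a unique copula $C=C_H$ through $H(x,y)=C(F(x),G(y))$. Fermanian, Radulović and Wegkamp (2002) proved that the empirical copula of $n$ independent observations converges at the rate $n^{-1/2}$, with a Gaussian limit in $\ell^\infty([0,1]^2)$, if $C$ has continuous partial derivatives. Segers (2012) relaxed this assumption at the boundary. In their Section 4, Fermanian *et al.* take the margins to be parametric, leave $C$ unspecified, and obtain the same rate for a plug-in estimator. We ask how far that rate can be improved.

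The efficiency theory of this model concerns the asymptotic variance. Bickel, Ritov and Wellner (1991) treat known margins, and Peng and Schick (2004) and Medovikov, Panchenko and Prokhorov (2024) treat parametric ones, under conditions that exclude singular copulas. Peng and Schick (2009) report that the gain for a marginal parameter can reach 100 percent in special cases. We show that the whole copula can be determined at a faster rate, under the smoothness assumption of Fermanian *et al.* and under much stronger ones.

Call a family $\mathcal F=\{F_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^d$ open, *regular* if

- its densities $f_\theta$ are positive on a common interval and vanish outside it;
- it is Hellinger differentiable at every $\theta$, with nonsingular Fisher information;
- $\|F_{\theta_k}-F_\theta\|_\infty\to0$ implies $\theta_k\to\theta$.

A known margin corresponds to $d=0$. Throughout, $\mathcal F$ and $\mathcal G=\{G_\pi\}$ are regular, and $\mathcal M$ is the set of all $H$ with margins in $\mathcal F$ and $\mathcal G$. The true margins are $F=F_{\theta_0}$ and $G=G_{\pi_0}$. Their score vectors, composed with $F^{-1}$ and $G^{-1}$, are denoted by $\ell_1$ and $\ell_2$. These are square integrable on $[0,1]$ with mean zero.

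In order to rule out superefficiency of the Hodges type, we measure precision by confidence regions. Fix $\gamma\in(0,1)$. A random set $\mathcal R_n\subset\mathcal M$ is *valid* if
$$\mathbb P_{H'}\{H'\in\mathcal R_n\}\ge1-\gamma\quad\text{for every }H'\in\mathcal M .$$
No smoothness is imposed on the copula of $H'$. The *width* of the resulting band for the copula is
$$w(\mathcal R_n)=\sup_{H',H''\in\mathcal R_n}\|C_{H'}-C_{H''}\|_\infty\le3\sup_{H',H''\in\mathcal R_n}\|H'-H''\|_\infty, \tag{1.1}$$
where the inequality holds because copulas are Lipschitz. A statement about the width holds with a given probability if it holds on an event of that probability.

Let $\mathcal C^1$ be the set of copulas with continuous partial derivatives on $[0,1]^2$, equipped with the $C^1$ norm. Let $\mathcal C^{2-}$ be the set of those whose partial derivatives are Hölder of every order $\alpha<1$, equipped with all the $C^{1,\alpha}$ norms. Both spaces are completely metrizable. A property is *typical* if it holds on a dense $G_\delta$ set. We identify distribution functions with measures, and write $a\oplus b$ for the *additive* function $a(u)+b(v)$.

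Section 2 contains the lower bounds. The width is always at least of order $1/n$, and it is at least of order $n^{-1/2}$ unless $C$ is an extreme point of the set of copulas.

Sections 3 and 4 contain the main constructions. They show that typical members of $\mathcal C^1$ and of $\mathcal C^{2-}$ are extreme, in a strong sense adapted to the scores.

In Section 5 we deduce that one band has width $o_P(n^{-1/2})$ at all these copulas, and we give the example with width $O_P((\log n)^7/n)$. Two auxiliary lemmas are proved in the Appendix.

## 2. Lower bounds for confidence regions

We start from a classical result. The first assertion is due to Douglas (1964) and Lindenstrauss (1965), the second to Lindenstrauss.

**Theorem 1.** *A copula $C$ is extreme if and only if the functions $a\oplus b$, with $a,b\in L^1[0,1]$, are dense in $L^1(C)$. Every extreme copula is singular with respect to Lebesgue measure.*

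The next result uses Le Cam's two-point method. Part (iii) is the familiar information bound for unknown margins, and is included for comparison.

**Theorem 2.** *Let $\gamma<1/3$, let $H=C(F,G)$, and let the regions $\mathcal R_n$ be valid. In each of the following cases there is $c_0>0$ such that, for all large $n$, $w(\mathcal R_n)\ge c_0r_n$ with $\mathbb P_H$-probability at least $1-3\gamma$.*

*(i) $r_n=1/n$, and $C$ is arbitrary.*

*(ii) $r_n=n^{-1/2}$, and the continuous additive functions are not dense in $L^2(C)$. This covers every copula that is not singular, and so every copula with Lipschitz partial derivatives.*

*(iii) $r_n=n^{-1/2}$, $C\in\mathcal C^1$, and $\mathcal M$ is replaced by the set of all distributions with continuous margins.*

*Proof.* It suffices to find $H'$ in the model with $\|C_{H'}-C\|_\infty\ge c_0r_n$, such that the two laws of the sample differ by at most $\gamma$ on every event. Then $\mathcal R_n$ contains both $H$ and $H'$ with $\mathbb P_H$-probability at least $1-3\gamma$. We may take $F$ and $G$ uniform.

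For (i), take $H'=(1-\gamma/n)C+(\gamma/n)D$, with any copula $D\ne C$.

For (ii), there is $g$ with $\int g^2dC=1$ and $\mathbb E(g\mid U)=\mathbb E(g\mid V)=0$, where $(U,V)\sim C$. For small $t>0$, the nonnegative measure $\mu=(1+tg\,\mathbb I_{\{|g|\le1/t\}})C$ has marginal densities $1+e_1$ and $1+e_2$, with
$$\|e_j\|_1\le t\int_{|g|>1/t}|g|\,dC\le t^2 .$$
Divide $\mu$ by $1+e_1^+(u)+e_2^+(v)$. This removes mass at most $2t^2$ and leaves marginal densities at most one. The two marginal deficits have the same mass, which is at most $3t^2$. If it is not zero, add their product divided by this mass. The result is a copula $C_t$ within $5t^2$ of $\mu$ in variation norm. Hence
$$\int\big(\sqrt{dC_t}-\sqrt{dC}\big)^2\le12t^2,\qquad \|C_t-C\|_\infty\ge t\sup_z\Big|\int_{[0,z]}g\,dC\Big|-6t^2 .$$
The supremum is positive because $g\neq0$. Take $t=\gamma/\sqrt{12n}$. The last sentence of (ii) follows from Theorem 1.

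For (iii), continuity provides an interior point $z_0=(u_0,v_0)$ with $0<\partial_1C(z_0)<1$, and shows that all four quadrants at $z_0$ have positive mass. Therefore
$$\mathbb I_{\{u\le u_0,v\le v_0\}}-\partial_1C(z_0)\mathbb I_{\{u\le u_0\}}-\partial_2C(z_0)\mathbb I_{\{v\le v_0\}}$$
is not $C$-almost surely constant. Let $g$ be its centered version. The first margin of $(1+tg)C$ has $u_0$-quantile $u_0-t\int_{u\le u_0}g\,dC+O(t^2)$, and similarly for the second. Its copula at $z_0$ thus equals $C(z_0)+t\int g^2dC+o(t)$. Take for $t$ a small multiple of $n^{-1/2}$. $\square$

## 3. Extreme copulas with continuous partial derivatives

By Theorems 1 and 2, a faster rate requires an extreme copula. The familiar ones are carried by graphs of functions, and these are typical for the uniform metric (Kim (1968), Dietrich and Trutschnig (2024)). None of them lies in $\mathcal C^1$, since a member of $\mathcal C^1$ has nonatomic conditional distributions. The closest earlier example is that of Losert (1982), an extreme copula with full support that is not carried by countably many graphs. We know of no earlier extreme copula that was shown to be continuously differentiable.

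We need a property stronger than extremality. Call $C$ *pinned* if, for all $J\in L^2(C)$ and $\eta>0$, there are continuous functions $a,b$ on $[0,1]$ with
$$\|J-a\oplus b\|_{L^2(C)}+\Big|\int_0^1a\ell_1\Big|+\Big|\int_0^1b\ell_2\Big|<\eta. \tag{3.1}$$
For known margins the last two terms are absent. Pinned copulas are extreme by Theorem 1.

**Lemma 3.** *Let $\mathcal X$ be $\mathcal C^1$ or $\mathcal C^{2-}$. Suppose that the following holds whenever $C$ has a strictly positive polynomial density, $J$ is a polynomial with $\int J\,dC=0$, and $\eta>0$: every neighborhood of $C$ in $\mathcal X$ contains a copula for which (3.1) has a solution. Then a typical member of $\mathcal X$ is pinned.*

*Proof.* For a polynomial $J$, the copulas for which (3.1) has a solution form an open set, because $(J-a\oplus b)^2$ is continuous. Adding a constant to $J$ does not change this set. The pinned copulas are the intersection of these sets over rational $\eta$ and polynomials with rational coefficients. By Baire's theorem, it remains to show that the copulas with strictly positive polynomial densities are dense.

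The Bernstein polynomial $B_mC$ is a copula, and
$$\partial_1B_mC(u,v)=\mathbb E\,\partial_1C\big((N_1+\zeta)/m,\,N_2/m\big),$$
with independent $N_1\sim\mathrm{Bin}(m-1,u)$, $N_2\sim\mathrm{Bin}(m,v)$ and $\zeta$ uniform on $[0,1]$. Hence $B_mC\to C$ in $C^1$. Monotone coupling of the binomials and Jensen's inequality show that the Hölder seminorms of the partial derivatives stay bounded. If $C\in\mathcal C^{2-}$, interpolation then gives convergence in every $C^{1,\alpha}$. Finally, mix $B_mC$ with a small proportion of the independence copula. $\square$

For such $C$ and $J$, with $c$ the density of $C$, put $J'(u,v)=\mathbb E(J\mid V=v)/c(u,v)$ and $J''=J-J'$. These functions are analytic on the closed square, and
$$J=J'+J'',\qquad\mathbb E(J'\mid U)=0,\qquad\mathbb E(J''\mid V)=0. \tag{3.2}$$

The plan is to split the number $J(U,V)$ into two large random summands, each nearly independent of $(U,V)$. One summand is then written into the fine digits of $U$, and the other into those of $V$. Hiding a value under noise in this way imitates the Laplace mechanism of Dwork *et al.* (2006). Adding ever faster oscillations that are small in $C^1$ goes back to Nash (1954).

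Let $\tau_t$ be the flow of the vector field $\sin(2\pi w)/(2\pi)$ on $\mathbb T=\mathbb R/\mathbb Z$, and let $\Lambda(w)=\log|\tan\pi w|$. The flow is analytic, and
$$\Lambda(\tau_tw)=\Lambda(w)+t,\qquad e^{-|t|}\le\tau_t'(w)\le e^{|t|}.$$
For $W$ uniform on $\mathbb T$, the variable $\Lambda(W)$ is symmetric and $\mathbb P\{|\Lambda(W)|>x\}\le2e^{-x}$.

Given $R\ge1$, choose a smooth odd function $\vartheta$ with $0\le\vartheta'\le1$, such that $\vartheta'=1$ on $[-R,R]$ and $\vartheta'=0$ outside $[-R-1,R+1]$. Then $\phi=\vartheta\circ\Lambda$ and $\chi=\vartheta'\circ\Lambda$ extend smoothly to $\mathbb T$, and
$$|\phi|\le R+1,\qquad\int_{\mathbb T}\phi=0,\qquad\partial_t\,\phi(\tau_tw)=\chi(\tau_tw). \tag{3.3}$$

We also use the following formula. Let $h\ge0$ be continuous on $[0,1]^2$, with strictly positive marginal integrals. The probability density proportional to $h$ has margins $F_h,G_h$ and a copula $C_h$ with continuous density, and
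$$\partial_1C_h(F_h(u),G_h(v))=\int_0^vh(u,y)\,dy\Big/\int_0^1h(u,y)\,dy. \tag{3.4}$$

**Lemma 4.** *Let $C$ have a continuous density $c$. Let $J_i',J_i''$, $1\le i\le N$, be continuous with $\sum_i(|J_i'|+|J_i''|)\le1$, and let $\varepsilon,\delta\in(0,1)$. For large $\lambda$ there are copulas $C_\lambda$ with continuous densities, and continuous functions $a_{i,\lambda},b_{i,\lambda}$ bounded by $\varepsilon^{-1}\{4+\log(N/\delta)\}$, with the following properties as $\lambda\to\infty$.*

*(a) $C_\lambda\to C$ uniformly, and $\limsup\|\partial_jC_\lambda-\partial_jC\|_\infty\le7\varepsilon$ for $j=1,2$.*

*(b) $\limsup C_\lambda\{\max_i|J_i'+J_i''-a_{i,\lambda}\oplus b_{i,\lambda}|\ge\delta\}<\delta$.*

*(c) The functions $a_{i,\lambda}$ and $b_{i,\lambda}$ have weak-star limits in $L^\infty[0,1]$. These are uniformly within $\delta$ of $\mathbb E_C(J_i'\mid U=\cdot)$ and $\mathbb E_C(J_i''\mid V=\cdot)$, respectively.*

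*Proof.* Take $R=3+\log(N/\delta)$. Let $(U,V)\sim C$, and let $W_1,\dots,W_N$ be uniform on $\mathbb T$. Let $\xi_i,\xi_i'$ have a smooth density, and be so small that adding one of them changes $\phi$ by at most $\varepsilon\delta/4$. The pair $(U,V)$ and all these variables are independent. Set
$$S_i=\tau_{\varepsilon J_i'(U,V)}(W_i)+\xi_i,\qquad T_i=\tau_{-\varepsilon J_i''(U,V)}(W_i)+\xi_i' .$$
The quantity $\{\phi(\tau_{\varepsilon J_i'}W_i)-\phi(W_i)\}/\varepsilon$ lies between $0$ and $J_i'$. It equals $J'_i$ on the event $\{\max_i|\Lambda(W_i)|\le R-1\}$, which has probability at least $1-\delta/2$. The analogous statement holds for $J_i''$. Consequently
$$\mathbb P\Big\{\max_i\Big|J_i'+J_i''-\frac{\phi(S_i)-\phi(T_i)}\varepsilon\Big|\ge\delta\Big\}\le\frac\delta2, \tag{3.5}$$
$$\big|\mathbb E(\phi(S_i)/\varepsilon\mid U,V)-J_i'\big|\le\delta,\qquad\big|\mathbb E(-\phi(T_i)/\varepsilon\mid U,V)-J_i''\big|\le\delta. \tag{3.6}$$
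The vector $(U,V,S,T)$ has a continuous density $p$. The conditional density $q(s\mid u,v)$ of $S$ lies between $e^{-\varepsilon}$ and $e^\varepsilon$, and so does that of $T$.

Fix $\omega\in\mathbb R^N$ with rationally independent coordinates, and put
$$h(u,v)=p(u,v,\lambda u\omega,\lambda v\omega).$$
If $\Psi$ is continuous and $x$ ranges over a compact set, then uniformly in $(x,v)$,
$$\int_0^v\Psi(x,y,\lambda y\omega)\,dy\to\int_0^v\int_{\mathbb T^N}\Psi(x,y,t)\,dt\,dy. \tag{3.7}$$
Indeed, this holds for the product of a function of $x$, a polynomial in $y$ and a character of $\mathbb T^N$, and such products span a dense subspace. In particular,
$$\int_0^vh(u,y)\,dy=\int_0^vc(u,y)\,q(\lambda u\omega\mid u,y)\,dy+o(1)$$
uniformly, and symmetrically in the other variable. Set $C_\lambda=C_h$. The derivative bound in (a) follows from (3.4), since $e^{2\varepsilon}-1\le7\varepsilon$.

Two applications of (3.7) show that the image of $h\,du\,dv$ under $(u,v)\mapsto(u,v,\lambda u\omega,\lambda v\omega)$ converges weakly to the law of $(U,V,S,T)$. Thus $F_h$ and $G_h$ tend uniformly to the identity. Define
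$$a_{i,\lambda}(F_h(u))=\phi(\lambda\omega_iu)/\varepsilon,\qquad b_{i,\lambda}(G_h(v))=-\phi(\lambda\omega_iv)/\varepsilon .$$
Under $C_\lambda$, the vector $(u,v,a_{i,\lambda}(u),b_{i,\lambda}(v))_{i}$ converges in law to $(U,V,\phi(S_i)/\varepsilon,-\phi(T_i)/\varepsilon)_{i}$. This gives the rest of (a). It gives (b) by (3.5) and the portmanteau theorem. It gives (c) by (3.6), first for continuous test functions and then, by boundedness, for integrable ones. $\square$

The two lemmas give our first main result.

**Theorem 5.** *A typical copula in $\mathcal C^1$ is pinned, and hence extreme.*

*Proof.* We verify the hypothesis of Lemma 3. After rescaling $J$, apply Lemma 4 with $N=1$ to the decomposition (3.2). Choose $\varepsilon$ so small that $C_\lambda$ eventually lies in the given neighborhood. With $L=\varepsilon^{-1}\{4+\log(1/\delta)\}$, the left side of (3.1) for $C_\lambda$ has upper limit at most
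$$\delta+(1+2L)\sqrt\delta+\delta\big(\|\ell_1\|_1+\|\ell_2\|_1\big).$$
This tends to zero with $\delta$. $\square$

## 4. Extreme copulas with Hölder continuous partial derivatives

In Lemma 4 the partial derivatives move by about $\varepsilon$ over distances that may be far smaller than $\varepsilon$, so their Hölder norms are not controlled. We repair this by inserting intermediate digits. They are chosen so that the first $k$ digits of one coordinate depend on the other coordinate only through its first $k+1$ digits. Each new digit is a latent variable that creates conditional independence, as in Wyner (1975).

Let $C$ and $J$ be as in Lemma 3, and recall (3.2). Let $(S_0,T_0)=(U,V)\sim C$, let $W$ be independent and uniform on $\mathbb T$, and for $\varepsilon\in[0,1]$ put
$$A=\tau_{\varepsilon J'(U,V)}(W),\qquad B=\tau_{-\varepsilon J''(U,V)}(W)=\tau_{-\varepsilon J(U,V)}(A).$$
We write $S_{0:k}=(S_0,\dots,S_k)$. A function on a compact product of intervals and circles is called *analytic* if it extends holomorphically to a complex neighborhood.

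**Lemma 6.** *For every $K\ge0$ one can adjoin $\mathbb T$-valued variables $S_1,T_1,\dots,S_K,T_K$ with the following properties.*

*(a) The densities of $(S_{0:K},T_{0:K},A)$ and $(S_{0:K},T_{0:K},B)$ are strictly positive, and are analytic jointly in their arguments and in $\varepsilon\in[0,1]$.*

*(b) For $k<K$, the conditional density of $T_{0:k}$ given $(S_{0:K},A)$ depends on the conditioning variables only through $S_{0:k+1}$. That of $S_{0:k}$ given $(T_{0:K},B)$ depends on them only through $T_{0:k+1}$.*

*(c) For $\varepsilon=0$, the conditional densities of $T_0$ given $(S_{0:K},A)$, and of $S_0$ given $(T_{0:K},B)$, equal $c(s_0,t_0)$.*

*Proof.* The two densities in (a) are related by an analytic change of variable, so it is enough to consider either one. For $K=0$ the first is $c(u,v)\tau'_{-\varepsilon J'(u,v)}(a)$, and all claims hold.

Assume the lemma for $K$. Factor the first density as $p_1(s_{0:K},a)\,q(t_{0:K}\mid s_{0:K},a)$. Both factors are positive and analytic. The Fourier coefficients $\hat q_j$ of $q$ in $a$ decay exponentially, uniformly for $\varepsilon$ and the other arguments in a complex neighborhood. Therefore
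$$\tilde q(t_{0:K}\mid s_{0:K},s)=\sum_{j\in\mathbb Z}r^{-|j|}\,\hat q_j\,e^{2\pi ijs}$$
is analytic for $r<1$ close to one, and tends uniformly to $q$ as $r\uparrow1$. Fix $r$, independent of $\varepsilon$, such that $\tilde q>0$.

The function $q$ is the convolution of $\tilde q$ with the Poisson kernel $P_r$. Moreover, if an integral of $q$ over some of the $t$-variables is free of $a$, then it equals the same integral of $\tilde q$. In particular $\tilde q$ is a probability density in $t_{0:K}$. Adjoin $S_{K+1}$ through the joint density
$$p_1(s_{0:K},a)\;P_r(a-s_{K+1})\;\tilde q(t_{0:K}\mid s_{0:K},s_{K+1}).$$
It is positive and analytic, and it preserves the law of the old variables. The conditional density of $T_{0:K}$ given $(S_{0:K+1},A)$ is $\tilde q$, which is free of $A$. Its marginals for $T_{0:k}$, $k<K$, are the old ones, because those were free of $a$. The same is true of the marginal for $T_0$ when $\varepsilon=0$. This proves the first halves of (b) and (c) for $K+1$.

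Now replace $A$ by $B$, and apply the same operation to the conditional density of $S_{0:K+1}$ given $(T_{0:K},B)$. This adjoins $T_{K+1}$ and proves the second halves. It preserves the law of $(S_{0:K+1},T_{0:K},A)$, so the first halves remain true. $\square$

To handle the scores we use the condition
$$\int_0^{1-t}|\ell_j(u+t)-\ell_j(u)|\,du=O(t^\nu)\quad\text{as }t\downarrow0,\ \text{for every }\nu<1\text{ and }j=1,2. \tag{S}$$
It is void for known margins. It holds for piecewise monotone scores of at most polylogarithmic growth at $0$ and $1$, and hence for normal margins with unknown means and variances.

**Lemma 7.** *Assume (S). Let $C$ and $J$ be as in Lemma 3, and let $1/2<\alpha<1$ and $R\ge1$. There are smooth copulas $C_\varepsilon$ and continuous functions $a_\varepsilon,b_\varepsilon$ such that, as $\varepsilon\downarrow0$,*

*(a) $C_\varepsilon\to C$ in $C^1$, and $C_\varepsilon$ stays bounded in $C^{1,\alpha}$;*

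*(b) $\limsup\|J-a_\varepsilon\oplus b_\varepsilon\|^2_{L^2(C_\varepsilon)}\le2e^{-R}\|J\|_\infty^2$;*

*(c) $\int a_\varepsilon\ell_1\to0$ and $\int b_\varepsilon\ell_2\to0$.*

*Proof.* Put $\beta=1/\alpha\in(1,2)$, and fix $K\ge1$ with $\beta^{K+1}-\beta^K\ge6$. Let $\lambda_k=\varepsilon^{-\beta^k}$ for $0\le k\le K+1$. Then
$$\lambda_0=1/\varepsilon,\qquad\lambda_{k+1}^\alpha=\lambda_k,\qquad\lambda_K/\lambda_{K+1}\le\varepsilon^6. \tag{4.1}$$
Implied constants below do not depend on $\varepsilon$. Each estimate for the first coordinate has a symmetric counterpart for the second.

To the variables of Lemma 6 add
$$S_{K+1}=A+\varepsilon^2\xi,\qquad T_{K+1}=B+\varepsilon^2\xi',$$
where $\xi,\xi'$ are new independent variables with a smooth density supported in $[-1,1]$. Let $p(s,t)$ be the density of $(S_{0:K+1},T_{0:K+1})$, and $p_1(s)$ that of $S_{0:K+1}$. Let $q_k(t_{0:k}\mid s)$ be the conditional density of $T_{0:k}$ given $S_{0:K+1}$.

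Convolution preserves upper bounds, lower bounds and bounds on derivatives. By Lemma 6(a), $p_1$ is therefore bounded away from zero, and all derivatives of $p_1,q_0,\dots,q_K$ are $O(1)$. Differentiating the two smoothing kernels shows that the derivatives of $q_{K+1}=p/p_1$ of order $j\ge0$ are $O(\varepsilon^{-4-2j})$. By Lemma 6(b), $q_k$ involves only $s_{0:k+1}$.

Define
$$x(u)=(u,\lambda_1u,\dots,\lambda_{K+1}u),\qquad h(u,v)=p(x(u),x(v)).$$
We write $C_\varepsilon,F_\varepsilon,G_\varepsilon$ for $C_h,F_h,G_h$.

*Proof of (a).* Set $d_0=q_0-c(s_0,t_0)$ and $d_k=q_k-q_{k-1}$ for $1\le k\le K+1$. Each $d_k$ has mean zero in $t_k$. By Lemma 6(a) and (c), $d_0$ and its derivatives are $O(\varepsilon)$. Put
$$D_k(u,v)=\int_0^vd_k(x(y)\mid x(u))\,dy,\qquad D=\sum_{k=0}^{K+1}D_k .$$
Then
$$\int_0^vh(u,y)\,dy=p_1(x(u))\{\partial_1C(u,v)+D(u,v)\}. \tag{4.2}$$

For $1\le k\le K$, apply Lemma 12 of the Appendix to $d_k$ and to its first derivatives in $s$. Since $d_k$ involves only $s_{0:k+1}$, differentiation in $u$ costs a factor $O(\lambda_{k+1})$. Also $\partial_vD_k=O(1)$. Hence
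$$D_k=O(1/\lambda_k),\qquad\nabla D_k=O(\lambda_{k+1}/\lambda_k).$$
The same bounds hold for $k=0$, directly. For $k=K+1$, Lemma 12 applies with $Q=\varepsilon^{-2}$ because of (4.1), and gives
$$D_{K+1}=O(\varepsilon^{-4}/\lambda_{K+1}),\qquad\nabla D_{K+1}=O(\varepsilon^{-6}).$$
The $\alpha$-Hölder seminorm of $D_k$ is at most $2\|D_k\|_\infty^{1-\alpha}\|\nabla D_k\|_\infty^\alpha$. This is $O(\lambda_{k+1}^\alpha/\lambda_k)$ for $k\le K$, and $O(\varepsilon^{-6}\lambda_K/\lambda_{K+1})$ for $k=K+1$. By (4.1), $D$ is bounded in $C^\alpha$ and $D=O(\varepsilon)$. Since $D_0(u,1)=0$, we also have $D(u,1)=O(1/\lambda_1)$.

Let $\psi$ be a fixed smooth function on $\mathbb T$. Integrate out $s_{K+1},\dots,s_1$ from $\psi(s_{K+1})p_1(s)$ one at a time, and apply Lemma 12 to the successive differences. Together with (4.2) at $v=1$, this shows that $\iint h=1+O(1/\lambda_1)$ and that, uniformly in $u$,
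$$\int_0^u\psi(\lambda_{K+1}y)\,dF_\varepsilon(y)=\mathbb E\big[\psi(S_{K+1})\mathbb I_{\{U\le u\}}\big]+O(1/\lambda_1). \tag{4.3}$$
Taking $\psi=1$, we see that $F_\varepsilon$ tends uniformly to the identity. By (4.2) its density is bounded away from zero, so the maps $F_\varepsilon^{-1}$ are uniformly Lipschitz. The same holds for $G_\varepsilon$. Assertion (a) now follows from (3.4), which reads
$$\partial_1C_\varepsilon(F_\varepsilon(u),G_\varepsilon(v))=\frac{\partial_1C(u,v)+D(u,v)}{1+D(u,1)} .$$

*Proof of (b).* Define
$$a_\varepsilon(F_\varepsilon(u))=\phi(\lambda_{K+1}u)/\varepsilon,\qquad b_\varepsilon(G_\varepsilon(v))=-\phi(\lambda_{K+1}v)/\varepsilon .$$
Wherever $p>0$ we have $t_{K+1}=\tau_{-\varepsilon J(s_0,t_0)}(s_{K+1})+O(\varepsilon^2)$. By (3.3), wherever $h(u,v)>0$,
$$a_\varepsilon(F_\varepsilon(u))+b_\varepsilon(G_\varepsilon(v))=J(u,v)\,\chi(\lambda_{K+1}u)+O(\varepsilon).$$
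Also $J(F_\varepsilon(u),G_\varepsilon(v))\to J(u,v)$ uniformly. Apply (4.3) with $\psi=(1-\chi)^2$, and note that $\mathbb E\psi(S_{K+1})\to\mathbb E\psi(W)\le2e^{-R}$.

*Proof of (c).* We have $\phi(S_{K+1})=\phi(W)+\varepsilon J'(U,V)\chi(W)+O(\varepsilon^2)$. By (3.2) and (3.3), $\mathbb E(\phi(S_{K+1})\mid U)=O(\varepsilon^2)$. Thus (4.3) gives
$$\sup_u\Big|\int_0^ua_\varepsilon\Big|=O(\varepsilon^{\beta-1}),\qquad\text{while}\qquad\|a_\varepsilon\|_\infty=O(1/\varepsilon).$$
Fix $\nu\in(\alpha,1)$ and let $t=1/\lceil\varepsilon^{-\beta}\rceil$. Let $\bar\ell$ be the step function obtained by averaging $\ell_1$ over consecutive intervals of length $t$. By (S), $\|\ell_1-\bar\ell\|_1=O(t^\nu)$ and $\bar\ell$ has total variation $O(t^{\nu-1})$. Its supremum obeys the latter bound as well, because its mean is zero. Summation by parts yields
$$\Big|\int a_\varepsilon\ell_1\Big|=O(\varepsilon^{-1}t^\nu+\varepsilon^{\beta-1}t^{\nu-1})=O(\varepsilon^{\beta\nu-1})\to0 .\qquad\square$$

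**Theorem 8.** *A typical copula in $\mathcal C^{2-}$ is extreme. Under (S), a typical copula in $\mathcal C^{2-}$ is pinned.*

*Proof.* Every neighborhood in $\mathcal C^{2-}$ contains a ball for a single norm $C^{1,\alpha'}$. Apply Lemma 7 with $\alpha>\alpha'$ and $R$ large. By interpolation, $C_\varepsilon\to C$ in $C^{1,\alpha'}$, so Lemma 3 gives the second assertion. The first is the case of known margins. $\square$

The range of exponents is sharp: a copula with Lipschitz partial derivatives has a bounded density, and is not extreme. Note also that a copula in $\mathcal C^{2-}$ gives mass $O(r^{1+\alpha})$ to squares of side $r$, for every $\alpha<1$. There are thus extreme copulas that vanish on every Borel set of Hausdorff dimension less than two.

## 5. Semi-parametric confidence procedures

The integral of an additive function depends only on the margins. If (3.1) holds, that integral hardly varies within the parametric families, and the remainder $J-a\oplus b$ has small variance. The next procedure uses half of the sample to find such control variates.

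**Theorem 9.** *There are valid regions $\mathcal R_n$, $n\ge2$, depending only on $\mathcal F$, $\mathcal G$ and $\gamma$, with the following properties. The quantity $\sqrt n\,w(\mathcal R_n)$ is bounded by a constant depending only on $\gamma$. It tends to zero in probability under every $H\in\mathcal M$ whose copula is pinned for the scores of its margins.*

*Proof.* For $H'\in\mathcal M$ with margins $F',G'$, put
$$d_{H'}((x,y),(x',y'))=|F'(x)-F'(x')|+|G'(y)-G'(y')| .$$
Let $\operatorname{osc}_{H'}(Z,\delta)$ be the modulus of continuity of $Z$ for $d_{H'}$. With $H_m$ the empirical distribution function of $m$ observations, set
$$M=\sup_{m,H'}\mathbb E_{H'}\sqrt m\|H_m-H'\|_\infty,\qquad\Omega_m(\delta)=\sup_{H'}\mathbb E_{H'}\operatorname{osc}_{H'}(\sqrt m(H_m-H'),\delta).$$
Quadrants form a VC class. The supremum of their empirical process therefore has uniformly bounded second moments, and the process is asymptotically equicontinuous uniformly in the underlying law (Van der Vaart and Wellner (1996), Theorems 2.14.1 and 2.8.3). Hence $M<\infty$, and there are $\delta_k>0$ with $\limsup_m\Omega_m(\delta_k)\le4^{-k}$.

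Let $m=\lfloor n/2\rfloor$ and $t=3/\gamma$. Let $H^{(1)}$ and $H^{(2)}$ be the empirical distribution functions of two disjoint subsamples of size $m$. Define
$$\mathcal B=\{H'\in\mathcal M:\sqrt m\|H^{(1)}-H'\|_\infty<tM\}.$$
Enumerate $\mathbb Q^2$ as $z_1,z_2,\dots$, and let $I_k$ be the indicator of $(-\infty,z_k]$. Let $a$ and $b$ range over a countable, uniformly dense set of continuous functions on $[-\infty,\infty]$, and put
$$\Gamma_k(a,b)=\sup_{H'\in\mathcal B}\|I_k-a\oplus b\|_{L^2(H')}+\sqrt m\sup_{H',H''\in\mathcal B}\Big|\int a\oplus b\;d(H'-H'')\Big|,$$
with $\sup\emptyset=0$. This is lower semicontinuous in the first subsample, hence measurable. Select the first pair $(a,b)$ within $1/n$ of the infimum. Denote its value by $\hat\Gamma_k$, and let $\psi_k=I_k-a\oplus b$.

Let $\mathcal R_n$ consist of those $H'\in\mathcal B$ for which $Z'=\sqrt m(H^{(2)}-H')$ satisfies, for every $k\ge1$,
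$$\Big|\int\psi_k\,dZ'\Big|\le t2^k\|\psi_k\|_{L^2(H')},\qquad\operatorname{osc}_{H'}(Z',\delta_k)\le t2^k\Omega_m(\delta_k). \tag{5.1}$$
Under $H'$, Markov's inequality shows that $H'\notin\mathcal B$ with probability at most $1/t$. Conditionally on the first subsample, each inequality in (5.1) fails with probability at most $2^{-k}/t$. Thus $\mathcal R_n$ is valid. By (1.1), its width is at most $6tM/\sqrt m$.

Now let the true copula be pinned, and fix $k$ and $\eta$. Composing (3.1) with $(F,G)$, we find a pair $(a,b)$ in the countable set with $\|I_k-a\oplus b\|_{L^2(H)}<\eta$, whose inner products with the two scores have norms summing to less than $\eta$. Every $H'\in\mathcal B$ satisfies
$$\sqrt m\|H'-H\|_\infty\le\Xi:=tM+\sqrt m\|H^{(1)}-H\|_\infty=O_P(1).$$
The function $(I_k-a\oplus b)^2$ is bounded and $H$-almost everywhere continuous, so the first term of $\Gamma_k(a,b)$ is at most $\eta+o_P(1)$. By Lemma 11 of the Appendix, the second is at most $2\kappa\Xi\eta+o_P(1)$. Since $\eta$ is arbitrary, $\hat\Gamma_k=o_P(1)$.

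For $H',H''\in\mathcal R_n$, the first inequality in (5.1) gives
$$\sqrt m\,|H'(z_j)-H''(z_j)|\le t2^{j+1}\hat\Gamma_j=o_P(1)\quad\text{for each }j.$$
Given $k$, choose finitely many $z_j$ that form a $\delta_k/2$-net for $d_H$. With probability tending to one, they form a $\delta_k$-net for every $d_{H'}$ with $H'\in\mathcal B$, with the same assignment of points to the net. The second inequality in (5.1) then gives
$$\sup_{H',H''\in\mathcal R_n}\sqrt m\|H'-H''\|_\infty\le t2^{k+1}\Omega_m(\delta_k)+o_P(1)\le t2^{1-k}+o_P(1).$$
Let $k\to\infty$ and use (1.1). $\square$

By Theorem 5, for each pair of true margins this band has width $o_P(n^{-1/2})$ at a typical copula of $\mathcal C^1$. Under (S), Theorem 8 gives the same in $\mathcal C^{2-}$. For normal margins the spans of $\ell_1$ and $\ell_2$ do not depend on the parameters, so one typical set serves for all means and variances. At the same copulas, Theorem 2(iii) shows that no band valid for arbitrary continuous margins improves on $n^{-1/2}$.

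Our last result shows that the bound $1/n$ of Theorem 2(i) is attained within $\mathcal C^1$, up to a logarithmic factor. The dyadic decomposition in the proof is the tree device of Dwork *et al.* (2010).

**Theorem 10.** *Fix $F\in\mathcal F$ and $G\in\mathcal G$. There are a copula $C\in\mathcal C^1$, valid regions $\mathcal R_n$ and a constant $c_1$ such that, under $H=C(F,G)$,*
$$w(\mathcal R_n)\le c_1\frac{(\log n)^7}{n}$$
*with probability tending to one. The regions are tailored to $H$, but are valid on all of $\mathcal M$.*

*Proof.* Applying $F$ and $G$ to the data changes no copula in $\mathcal M$ and preserves regularity, so we may take them uniform. Let $\kappa\ge1$ and $\rho$ be as in Lemma 11 for both families. Let $\mathcal K\subset L^1[0,1]$ be the closure of the set of functions $f'-1$ and $g'-1$, where $f'$ and $g'$ are the densities of the members within distance $\rho$ of $F$ and $G$. This set is compact, and its elements have norm at most $2$.

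*The copula.* Fix a level $k\ge1$. Let $\psi_0=0$. For $1\le i\le2^k$, let $\psi_i$ equal $1$ up to $i2^{-k}$, vanish beyond $(i+1)2^{-k}$, and be linear in between. Thus $\psi_{2^k}=1$ on $[0,1]$. The increments
$$\psi_{(j+1)2^l}-\psi_{j2^l},\qquad0\le l\le k,\quad0\le j<2^{k-l},$$
are nonnegative and sum to $k+1$. Each $\psi_i$ is a sum of at most $k+1$ of them. Their tensor products, divided by $(k+1)^2$, form a partition of unity $\Phi_1,\dots,\Phi_N$ with $N\le4^{k+1}$. Each function $J_{ij}(u,v)=\psi_i(u)\psi_j(v)$ is a combination of the $\Phi$'s with nonnegative coefficients of sum at most $(k+1)^4$.

Start from $C_0(u,v)=uv$. Obtain $C_k$ from $C_{k-1}$ by Lemma 4, with
$$\varepsilon_k=\frac1{16\kappa(k+1)^2},\qquad\delta_k=\frac{4^{-k}}{(k+1)^4}.$$
Take $(J'_l,J''_l)=(0,\Phi_l)$ for odd $k$, and $(\Phi_l,0)$ for even $k$. For $\lambda$ large, each partial derivative changes by at most $8\varepsilon_k$. Taking linear combinations, we obtain functions $a_{ij},b_{ij}$ bounded by $O(k^7)$ and a closed set $E_k$ such that
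$$C_k(E_k)<4^{-k},\qquad|J_{ij}-a_{ij}\oplus b_{ij}|\le4^{-k}\ \text{ off }E_k\text{, for all }i,j. \tag{5.2}$$
Bounded weak-star convergence is uniform on compact subsets of $L^1$. For odd $k$ we may therefore also require
$$\Big|\int a_{ij}e\Big|+\Big|\int(b_{ij}-\bar J_{ij})e\Big|\le5\cdot4^{-k}\quad\text{for all }e\in\mathcal K, \tag{5.3}$$
where $\bar J_{ij}(v)=\mathbb E_{C_{k-1}}(J_{ij}\mid V=v)\in[0,1]$. For even $k$ we require the symmetric property.

Since $\sum8\varepsilon_k<1/(2\kappa)$, the $C_k$ converge to some $C$ in $\mathcal C^1$, and their partial derivatives stay within $1/(2\kappa)$ of those of $C_0$. The set of copulas $D$ with $D(E_k)<4^{-k}$ is open for the uniform metric, so it contains a closed ball around $C_k$. By Lemma 4(a), all later steps can be made uniformly so small that they remain in this ball. Hence $C(E_k)<4^{-k}$ for every $k$.

*The region.* For $n\ge2$, let $k_n=\lceil\log_2n\rceil$ and $E=E_{k_n}\cup E_{k_n+1}$. With $M$ as in the previous proof, let
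$$\mathcal B=\{H'\in\mathcal M:\sqrt n\|H_n-H'\|_\infty\le2M/\gamma\}.$$
If some observation falls in $E$, set $\mathcal R_n=\mathcal B$. Otherwise set
$$\mathcal R_n=\{H'\in\mathcal B:H'(E)\le n^{-1}\log(2/\gamma)\}.$$
If $H'(E)$ exceeds this threshold, a sample from $H'$ avoids $E$ with probability at most $\gamma/2$. So $\mathcal R_n$ is valid.

*The width.* Under $H=C$, the sample meets $E$ with probability at most $2n4^{-k_n}\le2/n$. With probability tending to one, all members of $\mathcal B$ have margins within $\rho$ of $F$ and $G$. Suppose that the sample avoids $E$ and that the latter event occurs. Let $H'\in\mathcal R_n$ have margins $F',G'$, and put $r_n=(\log n)^7/n$.

Let $k$ be the odd one of $k_n$ and $k_n+1$. By (5.2), the integrals of $J_{ij}-a_{ij}\oplus b_{ij}$ under $H'$ and under $C$ are $O(r_n)$. By (5.3), uniformly in $i$, $j$ and $H'$,
$$\int J_{ij}\,d(H'-C)=\int_0^1\bar J_{ij}\,(g'-1)+O(r_n). \tag{5.4}$$
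Take $j=2^k$ and $0<i<2^k$. Then $\bar J_{ij}(v)$ is the average of $\partial_2C_{k-1}(x,v)$ over $x\in[i2^{-k},(i+1)2^{-k}]$, so it is within $1/(2\kappa)$ of a constant. Every indicator $\mathbb I_{[0,u]}$ lies between two of the $\psi_i$ whose integrals differ by $O(1/n)$. Since $\int(g'-1)=0$, (5.4) and Lemma 11 give
$$\|F'-F\|_\infty\le\frac{\|g'-1\|_1}{2\kappa}+O(r_n)\le\tfrac12\|G'-G\|_\infty+O(r_n).$$
The even level gives the same inequality with the margins exchanged. Both distances are therefore $O(r_n)$, and so is $\|g'-1\|_1$. Using (5.4) for all $i,j$, with the same bracketing, we get $\|H'-C\|_\infty=O(r_n)$. Conclude by (1.1). $\square$

By Lemma 11, the region of Theorem 10 also locates $\theta_0$ and $\pi_0$ to within $O_P((\log n)^7/n)$. In particular, a confidence interval for a normal mean that is valid under arbitrary dependence on a second normal variable can be this short at a copula in $\mathcal C^1$.

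We do not claim that the exponent $7$ is optimal, and we have not determined the best rate attainable for a given Hölder exponent. By Theorem 2(ii), the rate $n^{-1/2}$ remains the right one at every copula with an absolutely continuous component.

## Appendix

**Lemma 11.** *Let $\mathcal F$ be regular, and let $F=F_{\theta_0}$ have density $f$. Then*
$$\|f_\theta-f-(\theta-\theta_0)^{t}(\ell_1\circ F)f\|_1=o(|\theta-\theta_0|).$$
*Moreover, there are $\kappa,\rho>0$ such that the densities with $\|F_\theta-F\|_\infty\le\rho$ lie in a compact subset of $L^1$ and satisfy*
$$\max\{|\theta-\theta_0|,\ \|f_\theta-f\|_1\}\le\kappa\|F_\theta-F\|_\infty .$$

*Proof.* The expansion follows by squaring the Hellinger expansion and using the Cauchy–Schwarz inequality; compare Lemma 13 of Fermanian *et al.* (2002). Since the information is nonsingular, $x\mapsto\sup_u|\int_0^ux^t\ell_1|$ is a norm on $\mathbb R^d$. The two inequalities thus hold on a small closed ball around $\theta_0$. The image of this ball in $L^1$ is compact, because $\theta\mapsto f_\theta$ is continuous. By the third condition of regularity, the ball contains every $\theta$ with $\|F_\theta-F\|_\infty\le\rho$ once $\rho$ is small. $\square$

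The last lemma is a standard non-stationary phase estimate.

**Lemma 12.** *Let $k\ge1$, $1\le\lambda_0\le\dots\le\lambda_k$ and $x(y)=(y,\lambda_1y,\dots,\lambda_ky)$. Let $d$ be smooth on $[0,1]\times\mathbb T^k$, with mean zero in its last variable. Suppose that its derivatives of each order $j\ge0$ are bounded by $M_jLQ^j$, and that $Q\lambda_{k-1}\le\lambda_k^{1-\delta}$ for some $\delta>0$. Then*
$$\sup_{0\le v\le1}\Big|\int_0^vd(x(y))\,dy\Big|\le\frac{M'L}{\lambda_k},$$
*where $M'$ depends only on $k$, $\delta$ and the $M_j$.*

*Proof.* Let $I$ take the mean-zero primitive in the last variable, and let $\Delta=\partial_0+\sum_{0<i<k}\lambda_i\partial_i$. These operators commute, and $I$ does not increase the supremum norm. We have
$$d(x(y))=\lambda_k^{-1}\frac{\mathrm d}{\mathrm dy}\big[(Id)(x(y))\big]-\lambda_k^{-1}(\Delta Id)(x(y)).$$
Integrate, and iterate this identity $j=\lceil1/\delta\rceil$ times. The boundary terms are $O(L\lambda_k^{-1}(Q\lambda_{k-1}/\lambda_k)^i)$ for $0\le i<j$. The remaining integral is $O(L(Q\lambda_{k-1}/\lambda_k)^j)$. All of these are $O(L/\lambda_k)$. $\square$

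## References

[1] Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Annals of Statistics*, **19**, 1316–1346.

[2] Dietrich, N. and Trutschnig, W. (2024). On differentiability and mass distributions of typical bivariate copulas. arXiv:2408.06268.

[3] Douglas, R. G. (1964). On extremal measures and subspace density. *Michigan Math. J.*, **11**, 243–246.

[4] Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference*, 265–284.

[5] Dwork, C., Naor, M., Pitassi, T. and Rothblum, G. N. (2010). Differential privacy under continual observation. *Proc. 42nd ACM Symposium on Theory of Computing*, 715–724.

[6] Fermanian, J.-D., Radulović, D. and Wegkamp, M. (2002). Weak convergence of empirical copula processes. *Documents de Travail du CREST*, n° 2002-06.

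[7] Kim, C. W. (1968). Uniform approximation of doubly stochastic operators. *Pacific J. Math.*, **26**, 515–527.

[8] Lindenstrauss, J. (1965). A remark on extreme doubly stochastic measures. *Amer. Math. Monthly*, **72**, 379–382.

[9] Losert, V. (1982). Counter-examples to some conjectures about doubly stochastic measures. *Pacific J. Math.*, **99**, 387–397.

[10] Medovikov, I., Panchenko, V. and Prokhorov, A. (2024). Efficient estimation of parameters in marginals in semiparametric multivariate models. arXiv:2401.17334.

[11] Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics*, **60**, 383–396.

[12] Peng, H. and Schick, A. (2004). Estimation of linear functionals of bivariate distributions with parametric marginals. *Statistics & Decisions*, **22**, 61–77.

[13] Peng, H. and Schick, A. (2009). Improving efficient marginal estimators in bivariate models with parametric marginals. *Statistics & Probability Letters*, **79**.

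[14] Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli*, **18**, 764–782.

[15] Vaart, A. W. van der, and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[16] Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, **21**, 163–179.
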